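# MOREAU'S THEOREM FOR MAXIMAL MONOTONE MAPPINGS: A CHARACTERIZATION OF THE PAIRINGS AND KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X,Y$ be real vector spaces in separating duality, with no topology given, and let $T:X\to2^Y$ be monotone. We determine when Moreau's decomposition along $T$ exists at every point, for every maximal monotone map. This happens iff four conditions hold: $X$ can be normed as a reflexive Banach space with dual $Y$; $T$ is maximal monotone; the domain of its Fitzpatrick function has an algebraic interior point; and its graph lies in no half-space with isotropic normal. The decomposition is then always unique iff $T$ and $T^{-1}$ are strictly monotone. In a reflexive Banach space it is enough to test subdifferentials. If $T$ is odd or $X$ is finite dimensional, the criterion reduces to the sufficient condition of Martínez-Legaz. On every infinite dimensional reflexive space it admits further maps, including noncoercive ones.

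**Key words.** Monotone maps, convolution, proximal maps, dual pairs, Fitzpatrick function, reflexivity.

**Classifications.** AMS 47H05, 46A20, 46B10, 49J40.

## 1. Introduction.

This paper determines the scope of Moreau's Proximal Point Theorem in the form given to it by Luque (1986). Let $X,Y$ be real vector spaces paired by a bilinear form $\langle\cdot,\cdot\rangle$ that separates the points of each, and let $S,T:X\to2^Y$. A *decomposition* of $x\in X$ with respect to $S$, along $T$, is a pair $(u,v)$ with

$$v\in Su\cap T(x-u).$$

The first components of these pairs form the proximal set $P(S,T)x$. The second components form $(S\square T)x$, where $S\square T=(S^{-1}+T^{-1})^{-1}$ is the convolution, or parallel sum.

Luque (1986, th. 5.1) characterized decompositions through the convolutions and proximal maps of $S$ and $S^{-1}$. His theorem holds in any dual pair, for monotone $S$ and strictly monotone $T,T^{-1}$, but does not assert that decompositions exist. Existence for all maximal monotone $S$ is obtained when $X$ is a reflexive Banach space and $T$ is a multiple of the duality map $J$ (ibid., th. 5.5, 5.6).

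Call a monotone map $T$ a *kernel* if $\operatorname{dom}(S\square T)=X$ for every maximal monotone $S$. The Fitzpatrick (1988) function of $T$ is

$$\varphi_T(x,y)=\sup\{\langle x,b\rangle+\langle a,y\rangle-\langle a,b\rangle\mid b\in Ta\}.$$

Our main result, theorem 5.1, is that a monotone map $T$ is a kernel iff the following conditions hold.

- **(K1)** For some norm, $X$ is a reflexive Banach space whose dual, through the pairing, is $Y$.
- **(K2)** $T$ is maximal monotone.
- **(K3)** $\operatorname{dom}\varphi_T$ has an algebraic interior point in $X\times Y$.
- **(K4)** If $(x,y)\neq(0,0)$ and $\langle x,y\rangle=0$, then $\sup\{\langle x,b\rangle+\langle a,y\rangle\mid b\in Ta\}=\infty$.

Section 2 restates the problem in terms of subsets of $X\times Y$. Section 3 assumes (K1), proves the criterion (K2)–(K4), and shows that it already follows from the existence of decompositions for subdifferentials. It also constructs noncoercive kernels.

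Section 4 is the main part of the paper. It derives a norm, reflexivity, and completeness from the existence of a kernel, with no growth, continuity, or symmetry assumption on $T$. All maximal monotone maps are allowed as tests there. We make no claim about smaller classes outside reflexive Banach spaces.

Section 5 combines these results and characterizes the maps $T$, not assumed monotone, for which the decomposition always exists and is unique.

The sufficient conditions go back to Moreau (1962) and Minty (1962) for the identity of a Hilbert space, and to Rockafellar (1970b) for $J$. The closest earlier result is due to Martínez-Legaz (2008): in a reflexive Banach space, a maximal monotone $T$ with $\varphi_T$ finite everywhere is a kernel. Bauschke, Wang and Yao (2008) based their general resolvents on this hypothesis. We show that it is necessary for all kernels on $X$ exactly when $X$ is finite dimensional.

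Conditions on an individual pair $S,T$ were given by Boţ and Grad (2011). Combettes and Reyes (2013) extended Moreau's decomposition by means of Legendre functions, and Calcan et al. (2026) obtained resolvent identities without monotonicity. Without reflexivity, Marques Alves and Svaiter (2011) proved surjectivity theorems for maps of type NI, using an enlargement of $J$. The counterexamples of Yang (2026) and Boţ (2026) concern the maximality of sums, and are not used here.

Two special cases of the necessity of (K1) are classical. The duality map of a Banach space is onto only if the space is reflexive (James 1964). An inner product space in which the projection theorem holds is complete (Amemiya and Araki 1966).

Several of our tools have known sources. The first half of the proof of theorem 3.1 is the duality argument of Simons and Zălinescu (2004) and Martínez-Legaz (2008). Condition (K4) is analogous to the description of domains of dependence in Minkowski space by lightlike hyperplanes (see Barbot 2005). The use of uniform boundedness in theorem 3.2 resembles that of Sine (1987). Lemma 4.2 is an argument of Banach–Mazur type, and the monotone set in lemma 4.5 is a nonlinear relative of the triangular operator of Gossez (1972).

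## 2. Decompositions and monotone sets.

Throughout, $X\ne\{0\}$. The monotone and the maximal monotone maps are denoted by $M(X,Y)$ and $\bar M(X,Y)$. The proper, convex, weakly lower semicontinuous functions on $X$ are denoted by $\Gamma_0(X,Y)$. On $Z=X\times Y$ put

$$q(x,y)=\langle x,y\rangle,\qquad[(x,y),(x',y')]=\langle x,y'\rangle+\langle x',y\rangle,$$

so that $q(z+z')=q(z)+[z,z']+q(z')$. A vector $\nu$ is *isotropic* if $q(\nu)=0$. Unless a norm is mentioned, *bounded* means weakly bounded. For a subset of $Z$ this says that each function $[z,\cdot]$ is bounded on it.

A set $G\subset Z$ is monotone if $q(p-p')\ge0$ for all $p,p'\in G$. A point $z$ is *related* to $G$ if $q(z-p)\ge0$ for all $p\in G$. Every monotone set lies in a maximal one, and a maximal one contains all the points related to it. Every nonempty cyclically monotone set lies in $\operatorname{gph}\partial f$ for some $f\in\Gamma_0(X,Y)$ (Rockafellar 1966, th. 1).

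To a map $T$ we attach the set

$$N=\{(-a,b)\mid b\in Ta\}.$$

Then $T$ is monotone iff

$$q(n-m)\le0\qquad(n,m\in N).\tag{2.1}$$

Condition (K4) says that $[\nu,\cdot]$ is unbounded below on $N$ for every isotropic $\nu\neq0$. We shall use two further properties of $N$.

- **(R)** Every monotone set has a related point in $N$.
- **(R$_c$)** Every cyclically monotone set has a related point in $N$.

Clearly (R) implies (R$_c$). These properties, and (K2)–(K4), are unaffected by translating $N$.

**Proposition 2.1.** For any $T:X\to2^Y$, (1)–(4) are equivalent.

(1) $\operatorname{dom}(S\square T)=X$ for all $S\in\bar M(X,Y)$.

(2) $\operatorname{ran}(S+T)=Y$ for all $S\in\bar M(X,Y)$.

(3) $N$ meets every maximal monotone set.

(4) $N$ has property (R).

If $\operatorname{dom}(\partial f\square T)=X$ for all $f\in\Gamma_0(X,Y)$, then (R$_c$) holds.

*Proof.* For $(u,v)\in\operatorname{gph}S$,

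$$v\in T(x-u)\iff(u,v)-(x,0)\in N,\qquad y-v\in Tu\iff(0,y)-(u,v)\in N.\tag{2.2}$$

Translations and the map $z\mapsto-z$ permute the maximal monotone sets. Hence (1) and (2) are each equivalent to (3). The remaining assertions follow from the two extension facts recalled above. QED

**Lemma 2.2.** Let $T$ be monotone, $m,n\in N$, $z\in Z$, $0<t<1$, and $p=m+t(z-m)$. If $q(n-p)\ge0$, then $q(n-z)\ge(1-t)q(m-z)$.

*Proof.* Apply (2.1) in the identity

$$q(n-p)=(1-t)q(n-m)+tq(n-z)-t(1-t)q(m-z).$$

QED

**Lemma 2.3.** (R$_c$) implies (K4).

*Proof.* Let $\nu\ne0$ be isotropic and $z\in Z$. The line $z+\mathbb R\nu$ is cyclically monotone, so some $n\in N$ satisfies $q(n-z)-s[n-z,\nu]\ge0$ for all real $s$. Thus $[n,\nu]=[z,\nu]$, and the right side can be any real number. QED

Fix $e=(x_0,y_0)\in Z$ with $q(e)=1$.

**Lemma 2.4.** Let $T$ be monotone and satisfy (R$_c$). For $k\ge1$ let $m_k\in N$, $0<\varepsilon_k\le1$, and $w_k=\varepsilon_km_k=(x_k,y_k)$. Suppose that

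$$\max\{\varepsilon_k|q(m_k)|,\ |\langle x_k,y_j\rangle|,\ |\langle x_j,y_k\rangle|\}\le4^{-k-3}\qquad(0\le j<k).\tag{2.3}$$

Then the sequence $(w_k)$ is bounded.

*Proof.* Put $p_k=2^{-k}e+w_k=(u_k,v_k)$. For $j,k\ge1$ and $i=\min\{j,k\}$, (2.3) gives $|\langle u_j,v_k\rangle-2^{-j-k}|\le2\cdot4^{-i-3}$. Hence, for $j\ne k$,

$$\tfrac12 4^{-j}-\tfrac12 4^{-k}-\langle u_j-u_k,v_k\rangle\ge\tfrac12(2^{-j}-2^{-k})^2-4^{-i-2}>0.$$

Summing around a cycle shows that $\{p_k\}$ is cyclically monotone. So are its translates.

Given $z\in Z$, let $n\in N$ be related to $\{p_k-z\}$. Then

$$[z,w_k]\le q(n+z-2^{-k}e)-[n,w_k]+2^{-k}[e,w_k]+q(w_k).$$

By (2.1), $[n,w_k]\ge\varepsilon_k(q(n)+q(m_k))\ge-|q(n)|-1$. The other terms on the right are bounded. Thus $\sup_k[z,w_k]<\infty$ for every $z$. QED

## 3. Kernels in reflexive Banach spaces.

In this section (K1) is assumed. With $|(x,y)|=\max\{|x|,|y|\}$, the space $Z$ is reflexive, and $[\cdot,\cdot]$ identifies it with its dual. One has $|q(z)|\le|z|^2$ and $|[z,z']|\le2|z||z'|$. Put

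$$\psi(z)=\sup_{n\in N}\,(q(n)-[z,n]),$$

so that $\psi(x,y)=\varphi_T(-x,y)$ and $\psi(z)+q(z)=\sup_{n\in N}q(z-n)$. If $T$ is maximal monotone, then $\psi\ge-q$, with equality exactly on $N$.

Recall that a proper lower semicontinuous convex function on a Banach space is continuous at each algebraic interior point of its domain. Its subdifferential is maximal monotone (Rockafellar 1970a).

**Theorem 3.1.** Assume (K1)–(K3), and let $G\subset Z$ be maximal monotone. If $G\cap N=\emptyset$, then there are an isotropic $\nu\ne0$ and $\tau\in\mathbb R$ such that

$$[\nu,p]\le\tau\le[\nu,n]\qquad(p\in G,\ n\in N).$$

*Proof.* Let $\varphi(z)=\sup_{p\in G}([z,p]-q(p))$. Then $\varphi\ge q\ge-\psi$, and $\varphi=q$ on $G$.

Suppose that $\operatorname{dom}\varphi$ meets the interior of $\operatorname{dom}\psi$. By the sandwich theorem there are $w\in Z$ and $\beta\in\mathbb R$ with $\varphi\ge[w,\cdot]+\beta\ge-\psi$. Evaluating on $G$ and on $N$ gives

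$$\sup_{n\in N}q(w-n)\le q(w)+\beta\le\inf_{p\in G}q(w-p).$$

By maximality the left side is nonnegative and the right side nonpositive. So both vanish and $w\in G\cap N$, contrary to the hypothesis.

Therefore $\operatorname{dom}\varphi\supset G$ can be separated from $\operatorname{dom}\psi\supset N$. This gives $\nu\neq0$ and $\tau$ satisfying the stated inequalities. For $p\in G$, $n\in N$ and $s>0$,

$$q(p+s\nu)\le\varphi(p+s\nu)\le\varphi(p)+s\tau,\qquad-q(n+s\nu)\le\psi(n+s\nu)\le\psi(n)-s\tau.$$

Dividing by $s^2$ and letting $s\to\infty$ yields $q(\nu)=0$. QED

**Theorem 3.2.** Assume (K1). For $T\in M(X,Y)$, (1)–(3) are equivalent.

(1) $T$ is a kernel.

(2) $\operatorname{dom}(\partial f\square T)=X$ for all $f\in\Gamma_0(X,Y)$.

(3) $T$ satisfies (K2)–(K4).

*Proof.* Theorem 3.1 and proposition 2.1 show that (3) implies (1). Since subdifferentials are maximal monotone, (1) implies (2). Assume (2). Then (R$_c$) holds, and lemma 2.3 gives (K4).

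To prove (K2), let $q(\zeta-n)\le0$ for all $n\in N$. The set $\zeta+\operatorname{gph}J$ is cyclically monotone and maximal monotone, so it contains some $n\in N$. Then $|n-\zeta|^2=q(n-\zeta)\le0$, and $\zeta\in N$.

To prove (K3), translate $N$ so that $0\in N$. For finite $A\subset N$ containing $0$, put

$$\rho_A(n)=1-\sum_{m\in A}q(n-m).$$

On $N$ this function is at least $1$ and increases with $A$. We claim that $|n|\le k\rho_A(n)$ on $N$, for some $A$ and $k$.

If not, there is a net $(n_\alpha)$ in $N$ with $\rho_A(n_\alpha)/|n_\alpha|\to0$ for every $A$. Thus $|n_\alpha|\to\infty$, and $q(n_\alpha-m)/|n_\alpha|\to0$ for every $m\in N$, including $m=0$. Pass to a subnet along which $n_\alpha/|n_\alpha|$ converges weakly to some $\nu$. Then $[\nu,m]=0$ for all $m\in N$, and so

$$2q(\nu)=\lim\,[\nu,n_\alpha]/|n_\alpha|=0.$$

By (K4), $\nu=0$. We can therefore select terms $m_1,m_2,\dots$ of the net, one after another, so that $\varepsilon_k=k/|m_k|\le1$ and (2.3) holds. By lemma 2.4 the sequence $(w_k)$ is weakly bounded. Since $|w_k|=k$, this contradicts the uniform boundedness principle and proves the claim.

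Let $z_0$ be the barycenter of $A$. Then $\rho_A(n)$ is a constant minus a positive multiple of $q(n)-[z_0,n]$. Hence there are $\delta>0$ and $\beta$ with

$$q(n)-[z_0,n]\le\beta-\delta|n|\qquad(n\in N).\tag{3.1}$$

It follows that $\psi(z)\le\beta$ when $|z-z_0|\le\delta/2$. QED

Neither (K3) nor (K4) can be omitted. The map $\arctan$ on $\mathbb R$ satisfies (K2) and (K3). A compact diagonal operator on $\ell_2$ with positive entries satisfies (K2) and (K4). Neither map is onto, so neither is a kernel.

**Proposition 3.3.** Assume (K1) and (K2). Suppose that $X$ is finite dimensional, or that $T$ is odd, meaning $T(-x)=-Tx$. Then $T$ is a kernel iff $\varphi_T$ is finite everywhere.

*Proof.* If $\varphi_T$ is finite, the first half of the proof of theorem 3.1 shows that $N$ meets every maximal monotone set.

Conversely, let $T$ be a kernel. An inequality of the form (3.1) holds, since this form is preserved by translations. Suppose that $\psi(z)=\infty$, and choose $n_k\in N$ with $0\le q(n_k)-[z,n_k]\to\infty$. Then $|n_k|\to\infty$, and we may assume that $n_k/|n_k|$ converges weakly to some $\nu$. By (3.1), $[z-z_0,\nu]\le-\delta$, so $\nu\ne0$. For each $n\in N$,

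$$[z,n_k]\le q(n_k)\le[n,n_k]-q(n).$$

Thus $q(n_k)/|n_k|$ is bounded, and $[\nu,\cdot]\ge[\nu,z]$ on $N$.

In finite dimensions $n_k/|n_k|\to\nu$ in norm, so $q(\nu)=0$. If $T$ is odd, then $N=-N$, so $[\nu,\cdot]$ is bounded on $N$ and $2q(\nu)=\lim[\nu,n_k]/|n_k|=0$. Either conclusion contradicts (K4). QED

**Proposition 3.4.** Every infinite dimensional reflexive Banach space has a single-valued, strictly monotone, positively homogeneous kernel $T$ that is not coercive and for which $\varphi_T$ takes the value $\infty$.

*Proof.* Write the space as $\mathbb R\times W$. Give $W$ an equivalent norm that is smooth and strictly convex, as is possible in every reflexive space (Troyanski 1971).

There is an injective linear map $L$ from $W$ into a smooth Banach space $V$, of norm at most $1$, which is not bounded below. Indeed, take a closed separable infinite dimensional subspace $W_1\subset W$, and unit functionals $f_k\in W^*$ separating its points. Let $V$ be the $\ell_2$-sum of $\ell_2$ and a smooth renorming of $W/W_1$. A small multiple of $w\mapsto((2^{-k}f_k(w))_k,\,w+W_1)$ will do, since this map is compact on $W_1$.

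Put $B=J_W+L^*J_VL$ and

$$T(s,w)=(s-2|w|,\ Bw).$$

Write points as $a=(r+|w|,w)$, so that $Ta=(r-|w|,Bw)$. Any duality map satisfies $\langle w-w',Jw-Jw'\rangle\ge(|w|-|w'|)^2$. Hence

$$\langle a-a',Ta-Ta'\rangle\ge(r-r')^2+(|Lw|-|Lw'|)^2,\qquad\langle a,Ta\rangle=r^2+|Lw|^2.$$

If the first pairing vanishes, then also $\langle w,J_Ww'\rangle=|w||w'|$. By strict convexity $w,w'$ lie on one ray, and it follows that $a=a'$. So $T$ is strictly monotone. It is everywhere defined and norm-to-weak continuous, hence maximal monotone.

For $x=(\alpha,\xi)$ and $y=(\beta,\eta)$,

$$\langle x,Ta\rangle+\langle a,y\rangle=(\alpha+\beta)r+(\beta-\alpha)|w|+\langle\xi,Bw\rangle+\langle w,\eta\rangle.\tag{3.2}$$

Since $|Bw|\le2|w|$, the value $\varphi_T(x,y)$ is finite whenever $\alpha-\beta>2|\xi|+|\eta|$. This proves (K3).

Suppose that $\langle x,y\rangle=0$ and that (3.2) is bounded above. By homogeneity it is nonpositive. Taking $w=0$ gives $\beta=-\alpha$, and so $\langle\xi,\eta\rangle=\alpha^2$. Taking $w=\xi$ now gives $(|\xi|-\alpha)^2+|L\xi|^2\le0$. Thus $\xi=0$ and $\alpha=\beta=0$, and then (3.2) forces $\eta=0$. This proves (K4), so $T$ is a kernel.

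Finally, take $r=0$ and vectors $w_k$ with $|w_k|=k$ and $|Lw_k|\le1$. Along the corresponding points $a$ one has $\langle a,Ta\rangle\le1$. So $T$ is not coercive, and $\varphi_T(0,(1,0))=\infty$. QED

## 4. Pairings that have a kernel.

In this section $(X,Y)$ is an arbitrary dual pair and $T$ is a kernel. We use only (2.1) and (R), which are symmetric in $X$ and $Y$.

**Lemma 4.1.** One can assign a number $\varepsilon(z_1,\dots,z_k)>0$ to each finite sequence in $Z$ in such a way that, for every infinite sequence $(z_k)$, the sequence $(\varepsilon(z_1,\dots,z_k)z_k)$ is bounded.

*Proof.* For a sequence in $N$, choose each $\varepsilon_k$ small enough for (2.3). This choice involves only the first $k$ terms, and lemma 2.4 applies.

The set $N$ meets the maximal monotone sets $\{x\}\times Y$ and $X\times\{y\}$. So for each $z\in Z$ we can fix points $m(z),m'(z)\in N$ that share with $z$ its first and its second coordinate, respectively. Take the smaller of the two numbers assigned to $(m(z_j))_{j\le k}$ and $(m'(z_j))_{j\le k}$. This works because a subset of $Z$ is bounded iff its projections on $X$ and $Y$ are. QED

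For finite $F\subset Z$ put

$$N(F)=\{n\in N\mid q(n-p)>0\text{ for all }p\in F\}.$$

Call $F$ *admissible* if $F$ and $N(F)$ are nonempty and $q(p-p')>0$ for distinct $p,p'\in F$. For instance, $\{m+e\}$ is admissible when $m\in N$.

**Lemma 4.2.** There is an admissible $F$ such that $U=N(F)$ is bounded and

$$\sup\{|\langle x,y'\rangle|\mid(x,y),(x',y')\in U\}<\infty.\tag{4.1}$$

*Proof.* We first describe how to enlarge an admissible set $F$. Let $p_0\in F$, $m\in N(F)$, $w\in Z$ and $k\ge0$ satisfy

$$[p_0-m,w]>k+|q(w)|.\tag{4.2}$$

With $z=p_0+w$ one has $q(m-z)>\max\{0,k+q(w)\}$. Let $p=m+t(z-m)$, where $t\in(0,1)$ is so small that $q(p-p')>0$ for all $p'\in F$ and $(1-t)q(m-z)\ge k+q(w)$. Since $q(m-p)=t^2q(m-z)>0$, the set $F\cup\{p\}$ is admissible. By lemma 2.2, every $n\in N$ related to it satisfies

$$q(n-p_0)+[p_0-n,w]\ge k.\tag{4.3}$$

This step cannot be repeated for $k=1,2,\dots$ with $p_0$ fixed and with a bounded sequence of vectors $w=w_k$. For the union of the resulting sets would be monotone. By (R), a single $n\in N$ would then satisfy (4.3) for all $k$, although the left sides are bounded.

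Suppose that $N(F)$ is unbounded for every admissible $F$. At stage $k$ choose $z_k$ such that $[z_k,\cdot]$ is unbounded below on the current set $N(F)$. Put $w_k=\varepsilon(z_1,\dots,z_k)z_k$, and then choose $m$ satisfying (4.2). By lemma 4.1 this is an impossible repetition. Hence $N(F_0)$ is bounded for some admissible $F_0$.

The set $K=\{(\pm x,0)\mid(x,y)\in N(F_0)\}$ is bounded and symmetric, and $q$ vanishes on it. If $[\cdot,\cdot]$ were unbounded on $N(F)\times K$ for every admissible $F\supset F_0$, we could repeat the step indefinitely with $w_k\in K$. So it is bounded for some such $F$. As $N(F)\subset N(F_0)$, this $F$ has both required properties. QED

Fix $F$ and $U$ as in the lemma. Translate $N$ and $F$ together so that $0\in U$; this preserves (4.1), because $U$ is bounded. Now $q\le0$ on $N$, and

$$c=\tfrac14\min_{p\in F}q(p)>0.$$

By enlarging the spans of the coordinates of the points of $F$, we obtain finite dimensional subspaces $X_1\subset X$ and $Y_1\subset Y$, in separating duality, with $F\subset X_1\times Y_1$. Put

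$$X_0=Y_1^\perp,\qquad Y_0=X_1^\perp,\qquad Z_0=X_0\times Y_0.$$

Then $X=X_0\oplus X_1$, $Y=Y_0\oplus Y_1$, and $(X_0,Y_0)$ is a dual pair. Let $U_0$ be the projection of $U$ on $Z_0$.

**Lemma 4.3.** Let $s,t>0$, and let $G\subset Z_0$ be a monotone set on which $q\ge-cst$. Then there is a point $(a,b)$ with $(a/s,b/t)\in U_0$ and

$$\langle a,y\rangle+\langle x,b\rangle\le\langle x,y\rangle\qquad((x,y)\in G).$$

*Proof.* Applying the map $(x,y)\mapsto(x/s,y/t)$ to $G$, we may assume that $s=t=1$. For $g\in G$ and $p\in F$ one has $q(g-p/2)=q(g)+q(p)/4\ge0$. So $G\cup\frac12F$ is monotone, and some $n\in N$ is related to it.

Lemma 2.2, with $m=0$, gives $q(n-p)\ge q(p)/2>0$ for $p\in F$. Thus $n\in U$. For $g\in G$ one has $[n,g]\le q(n)+q(g)\le q(g)$. Take for $(a,b)$ the projection of $n$ on $Z_0$. QED

Let $C\subset X_0$ and $D\subset Y_0$ be the absolutely convex hulls of the two projections of $U_0$. They are bounded. The components of $U$ in $X_1\times Y_1$ are also bounded, so (4.1) gives a constant $\kappa>0$ with $|\langle x,y\rangle|\le\kappa$ on $C\times D$. For $x\in X_0$ put $\sigma(x)=\sup_{y\in D}|\langle x,y\rangle|$.

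**Lemma 4.4.** (1) If $0\ne x\in X_0$ and $r>\sigma(x)$, then $\mu x$ is the first coordinate of a point of $U_0$, for some $\mu\in[c/(4r),\,3c/(4r)]$.

(2) The gauge $|\cdot|$ of $C$ is a norm on $X_0$, and $\sigma(x)/\kappa\le|x|\le4\sigma(x)/c$.

The symmetric statements hold for $Y_0$ and $D$.

*Proof.* Apply lemma 4.3 with $s=2r/c$, $t=1/(2r)$, and

$$G=\{x\}\times\{y\in Y_0\mid|\langle x,y\rangle|\le1\}.$$

Since $|\langle x,b\rangle|\le1/2$, we obtain $\langle a-x,y\rangle\le1/2$ whenever $|\langle x,y\rangle|\le1$. Hence $a-x=\lambda x$ with $|\lambda|\le1/2$. This proves (1) and the upper bound in (2). The lower bound follows from the choice of $\kappa$. The gauge vanishes only at $0$, because $C$ is bounded. QED

Give $X_0$ and $Y_0$ these norms, and norm $X$ and $Y$ as direct sums, with any norms on $X_1$ and $Y_1$. Then $U$ is bounded in norm, and the pairing extends continuously to the completions $\hat X,\hat Y$. By lemma 4.4, $\hat X_0$ can be regarded as a closed subspace of the norm dual $Y_0^*$.

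**Lemma 4.5.** For every norm bounded sequence $(x_j)$ in $X_0$ there is a $\xi\in\hat X_0$ with

$$\langle\xi,y\rangle\le\limsup_j\,\langle x_j,y\rangle\qquad(y\in\hat Y_0).$$

The symmetric statement holds for $Y_0$.

*Proof.* By continuity it suffices to consider $y\in Y_0$. Put $\ell(y)=\limsup_j\langle x_j,y\rangle$ and $K=\{\xi\in Y_0^*\mid\xi\le\ell\}$. This is a weak* compact convex set with support function $\ell$. Suppose that $K\cap\hat X_0=\emptyset$.

We first show that, for each finite dimensional subspace $E\subset X_0$, there is a $y\in Y_0$ with

$$y|_E=0,\qquad\ell(y)=-1,\qquad\sup_j\,\langle x_j,y\rangle\le\tfrac1{10}.\tag{4.4}$$

Let $K'$ be the weak* closed convex hull of $\{0,x_1,x_2,\dots\}$. Any $\zeta\in K'$ is a limit of finite sums $\sum_j\lambda_j^\alpha x_j$ with nonnegative coefficients of total at most $1$. Along a subnet, $\lambda^\alpha_j\to\lambda_j$ for each $j$, and the totals tend to $\theta+\sum_j\lambda_j$ with $\theta\ge0$. For each $k$,

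$$\zeta(y)\le\sum_{j<k}\lambda_j\langle x_j,y\rangle+\Big(\theta+\sum_{j\ge k}\lambda_j\Big)\sup_{j\ge k}\,\langle x_j,y\rangle.$$

Letting $k\to\infty$ gives $\zeta-\sum_j\lambda_jx_j\le\theta\ell$, so that $\zeta\in\hat X_0+\theta K$.

It follows that the weak* compact convex set $K+10K'$ misses $\hat X_0$. Separating it strictly from $E$ gives a $y\in Y_0$ that vanishes on $E$ and satisfies

$$\ell(y)+10\max\{0,\sup_j\langle x_j,y\rangle\}<0.$$

A positive multiple of $y$ satisfies (4.4).

Next we construct a monotone set. Let $W$ consist of the $y\in Y_0$ with $\ell(y)<-2$ and $\sup_j\langle x_j,y\rangle\le1$. For $y\in W$ put

$$\gamma_j=\max\Big\{-2,\ \sup_{i\ge j}\,\langle x_i,y\rangle\Big\},\qquad\omega_j=\gamma_j-\gamma_{j+1},\qquad\Lambda y=\sum_j\omega_jx_j.$$

The $\omega_j$ are nonnegative, finitely many are nonzero, and their sum is at most $3$. Moreover $\langle x_j,y\rangle\le\gamma_j$, with equality when $\omega_j>0$. Hence

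$$\langle\Lambda y,y\rangle=\sum_j\omega_j\gamma_j\ge-6.$$

For a second point $y'\in W$ put $\Delta_j=\gamma_j-\gamma_j'$, which is eventually zero. Then

$$\langle\Lambda y-\Lambda y',y-y'\rangle\ge\sum_j(\Delta_j-\Delta_{j+1})\Delta_j=\tfrac12\Delta_1^2+\tfrac12\sum_j(\Delta_j-\Delta_{j+1})^2\ge0.$$

So $G=\{(\Lambda y,y)\mid y\in W\}$ is monotone, and $\Lambda W$ is bounded in norm. Lemma 4.3, with $t$ small and $s=6/(ct)$, provides an $a\in X_0$ such that

$$\langle a,y\rangle\le\sum_j\omega_j\gamma_j+\tfrac1{10}\qquad(y\in W).\tag{4.5}$$

Choose $y'$ by (4.4) with $E=\mathbb Ra$. Choose $k$ such that $\langle x_k,y'\rangle\ge-11/10$ and $\langle x_j,y'\rangle\le-9/10$ for all $j\ge k$. Then choose $y''$ by (4.4) with $E=\operatorname{span}\{a,x_1,\dots,x_k\}$.

The point $y=y'+2y''$ has $\ell(y)\le-3$, belongs to $W$, and vanishes at $a$. It satisfies $\gamma_j\le1/10$ for all $j$, and $\gamma_j\le-7/10$ for $j\ge k$. Also $\sum_{j\ge k}\omega_j=\gamma_k+2\ge9/10$. Thus (4.5) yields

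$$0\le\tfrac3{10}-\tfrac{63}{100}+\tfrac1{10},$$

which is false. QED

**Lemma 4.6.** $\hat X$ is reflexive, and its dual is $\hat Y$.

*Proof.* It suffices to treat $\hat X_0$ and $\hat Y_0$. We use the criterion of Grothendieck (1952, th. 6): a norm bounded set $A\subset\ell_\infty(D)$ is relatively weakly compact iff, for all sequences $f_j\in A$ and $y_k\in D$, the two iterated limits of $f_j(y_k)$ agree whenever both exist.

Let $(x_j)$ and $(y_k)$ be norm bounded sequences in $X_0$ and $Y_0$ for which both iterated limits of $\langle x_j,y_k\rangle$ exist. Let $\xi$ and $\eta$ be the points given by lemma 4.5. That lemma, applied to $\pm y$, shows that $\langle\xi,y\rangle=\lim_j\langle x_j,y\rangle$ whenever this limit exists. The same holds for $\eta$. Therefore

$$\lim_k\lim_j\langle x_j,y_k\rangle=\lim_k\langle\xi,y_k\rangle=\langle\xi,\eta\rangle=\lim_j\langle x_j,\eta\rangle=\lim_j\lim_k\langle x_j,y_k\rangle.$$

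By lemma 4.4, $X_0$ embeds isomorphically in $\ell_\infty(D)$. The criterion shows that $\hat X_0$ is reflexive. By lemma 4.4 again, $\hat Y_0$ is a closed subspace of $\hat X_0^*$ that separates the points of $\hat X_0$. By reflexivity it is the whole dual. QED

**Lemma 4.7.** If $\zeta\in\hat Z=\hat X\times\hat Y$ and $q(\zeta-n)\le0$ for all $n\in N$, then $\zeta\in N$.

*Proof.* Renorm $\hat X$ so that it and its dual are locally uniformly convex (Troyanski 1971; see Luque 1986, §5). Norm $\hat Z$ as in section 3. The duality map $J$ is then a homogeneous bijection. Its graph $H$ has the standard property

$$g_k,g\in H,\quad q(g_k-g)\to0\quad\Longrightarrow\quad|g_k-g|\to0.\tag{4.6}$$

Indeed, for $g_k=(x_k,Jx_k)$ and $g=(x,Jx)$ the hypothesis forces $|x_k|\to|x|$, $\langle x_k,Jx\rangle\to|x|^2$ and $\langle x,Jx_k\rangle\to|x|^2$. Local uniform convexity then applies in both spaces.

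Let $\epsilon=1/20$. By Zorn's lemma, choose $H_0\subset\{g\in H\mid0<|g|\le1\}$ maximal subject to

$$|g-g'|\ge\epsilon\max\{|g|,|g'|\}\quad\text{for distinct }g,g'\in H_0.$$

By (4.6), each $g\in H_0$ has a $\delta_g\in(0,1]$ such that $q(g-g')\ge\delta_g$ for all other $g'\in H_0$. Since $Z$ is dense in $\hat Z$, we can choose

$$p_g=\zeta+g+r_g\in Z,\qquad|r_g|\le\epsilon\min\{|g|,\delta_g\}.$$

For distinct $g,g'$ one has $|r_g-r_{g'}|\le2\epsilon\min\{1,q(g-g')\}$, whence

$$q(p_g-p_{g'})\ge(1-8\epsilon-4\epsilon^2)\,q(g-g')\ge0.$$

Let $n\in N$ be related to $\{p_g\}$, and put $w=n-\zeta=(x,y)$. Then $q(w)\le0$. Suppose that $w\neq0$. Let $h=(x,Jx)$ if $|x|\ge|y|$, and $h=(J^{-1}y,y)$ otherwise. In both cases $|h|=|w|$ and $[w,h]=|w|^2+q(w)$.

Take $0<t<1/4$ with $t|w|\le1$. By maximality, some $g\in H_0$ satisfies $|g-th|<\epsilon\max\{|g|,t|w|\}$. Then $d=g+r_g$ satisfies

$$|d-th|\le\frac{2\epsilon}{1-\epsilon}\,t|w|\le\tfrac14t|w|.$$

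Consequently

$$0\le q(n-p_g)=q(w)-[w,d]+q(d)\le(1-t)q(w)-\tfrac12t|w|^2+2t^2|w|^2<0.$$

This contradiction shows that $\zeta=n$. QED

**Theorem 4.8.** A dual pair that has a kernel satisfies (K1).

*Proof.* By lemma 4.6 and symmetry, it remains to show that $\hat X_0\subset X$. Let $0\ne\xi\in\hat X_0$, and take nonzero $x_k\in X_0$ converging to $\xi$. Fix $r>\sup_k\sigma(x_k)$. By lemma 4.4(1), $U$ contains points

$$(\mu_kx_k+a_k,\ y_k),\qquad\mu_k\in[c/(4r),\,3c/(4r)],\quad a_k\in X_1.$$

Since $U$ is bounded in norm, we may assume that $\mu_k\to\mu>0$, that $a_k\to a\in X_1$, and that $y_k\to\eta$ weakly in $\hat Y$. Put $\zeta=(\mu\xi+a,\eta)$. The first coordinates converge in norm, so (2.1) gives $q(\zeta-n)\le0$ for all $n\in N$. By lemma 4.7, $\zeta\in N\subset Z$, and hence $\xi\in X$. QED

## 5. Duality theorems.

**Theorem 5.1.** Let $(X,Y)$ be any dual pair of real vector spaces, and let $T\in M(X,Y)$. Then (1)–(3) are equivalent.

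(1) $\operatorname{dom}(S\square T)=X$ for all $S\in\bar M(X,Y)$.

(2) $\operatorname{ran}(S+T)=Y$ for all $S\in\bar M(X,Y)$.

(3) Conditions (K1)–(K4) hold.

*Proof.* Combine proposition 2.1 with theorems 3.2 and 4.8. QED

The next theorem is the Proximal Point Theorem under hypotheses that are necessary as well as sufficient.

**Theorem 5.2.** Let $(X,Y)$ be any dual pair, and let $T:X\to2^Y$ be any map. Every $x\in X$ has exactly one decomposition along $T$, with respect to every $S\in\bar M(X,Y)$, iff $T$ and $T^{-1}$ are strictly monotone and (K1)–(K4) hold.

In that case $T$ is a bijection of $X$ onto $Y$, and for each $S\in M(X,Y)$ statements (1)–(3) are equivalent.

(1) $S$ is maximal monotone.

(2) The map $(u,v)\mapsto x=u+T^{-1}v$ is a bijection of $\operatorname{gph}S$ onto $X$.

(3) The map $(u,v)\mapsto y=v+Tu$ is a bijection of $\operatorname{gph}S$ onto $Y$.

The inverses of these bijections are given by

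$$u=P(S,T)x=(S^{-1}\square T^{-1})y,\qquad v=(S\square T)x=P(S^{-1},T^{-1})y.$$

*Proof.* By (2.2), existence and uniqueness for all $S$ and $x$ mean that $N$ meets each maximal monotone set exactly once. Two distinct points $n,n'$ lie in a common maximal monotone set iff $q(n-n')\ge0$. So uniqueness is equivalent to $q(n-n')<0$ for all distinct $n,n'\in N$. This is the strict monotonicity of $T$ and $T^{-1}$, and the first assertion follows from theorem 5.1.

The set $N$ then meets each $\{x\}\times Y$ and each $X\times\{y\}$ exactly once, so $T$ is a bijection. By (2.2), (1) implies (2) and (3).

Conversely, let $S'$ be a maximal monotone extension of $S$. The maps in (2) and (3) are injective on $\operatorname{gph}S'$. If either of them is already onto when restricted to $\operatorname{gph}S$, then $S=S'$. The formulas for $u$ and $v$ follow from the definitions of $P$ and $\square$. QED

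Positive multiples of $J$ on a suitably renormed reflexive space satisfy these hypotheses, which recovers the existence and uniqueness in Luque (1986, th. 5.5, 5.6). The noncoercive maps of proposition 3.4 satisfy them too.

**Corollary 5.3.** (1) A metrizable locally convex space, paired with its dual, has a kernel iff it is isomorphic to a reflexive Banach space.

(2) An inner product space, paired with itself, has a kernel iff it is a Hilbert space.

*Proof.* In both cases the duality map proves sufficiency.

(1) The given topology and the norm topology of (K1) both coincide with the Mackey topology of the pairing.

(2) Let $|\cdot|$ be the norm of (K1). The map $x\mapsto\langle\cdot,x\rangle$ is a bijection of $(X,|\cdot|)$ onto its dual. It is symmetric, hence closed, and hence an isomorphism. Thus, for suitable constants,

$$|x|\le c_1\sup_{|x'|\le1}\langle x',x\rangle\le c_2\langle x,x\rangle^{1/2}\le c_3|x|,$$

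and the inner product norm is complete. QED
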